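# Generic E-Processes with Optimal Worst-Case Growth for $k$-Sample Tests under Markov Dependence with a Known Spectral Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Turner, Ly and Grünwald gave an e-variable for comparing i.i.d. data streams that is growth-optimal in convex models. We treat streams with memory. Under the null the streams are mutually independent, and each is a function of an arbitrary stationary Markov chain whose consecutive states have maximal correlation at most a known $\lambda<1$.

We first show that any e-variable $h$ for a single outcome gives an e-process for such a stream: multiply the values $h/(1-\lambda+\lambda h)$ and pay one factor $1-\lambda$. Both the transformation and the factor are sharp. For two streams observed in pairs, this yields a closed-form test. At every sample size, it is within an additive constant of the best expected log-evidence that can be guaranteed over all stationary ergodic alternatives with given marginals. For $k$ streams, one e-process attains the best such worst-case growth rate for all marginals at once.

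A further e-process, for two streams, grows exponentially against every pair of distinct stationary ergodic sources. If $\lambda\ge 1/2$ and the sources are Markov chains obeying the same correlation bound, its rate is within a factor 50 of that of an oracle who knows both sources.

## 1 Introduction

This paper is about deciding, under optional stopping, whether several data streams have the same source when the outcomes within each stream are dependent.

For i.i.d. streams, Turner, Ly and Grünwald (2021), henceforth TLG, found a simple solution. Let the alternative assign densities $q_a$ and $q_b$ to streams $a$ and $b$, and put $s=(q_a-q_b)/(q_a+q_b)$. For outcomes observed in pairs, their statistic is
$$\prod_{i=1}^n\bigl(1+s(Y_{i,a})\bigr)\bigl(1-s(Y_{i,b})\bigr).\tag{1.1}$$
It is a test supermartingale under every common distribution of the outcomes, and no e-variable for that null has larger expected logarithm.

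Arbitrarily weak serial dependence can invalidate it. Let both streams have marginal $\bar Q=(Q_a+Q_b)/2$. Let each repeat its last outcome with probability $\lambda>0$ and draw a fresh one otherwise. The sources are identical, yet after two pairs (1.1) has expectation $(1+\lambda\mathbf E_{\bar Q}[s^2])^2>1$.

**Shrinking the Bets.** We allow each stream to be driven by an unknown, possibly hidden, stationary Markov chain with absolute spectral gap at least $1-\lambda$. The right replacement for (1.1) turns out to be
$$(1-\lambda)^2\prod_{i=1}^n\frac{1+u(Y_{i,a})}{1+\lambda u(Y_{i,a})}\cdot\frac{1-u(Y_{i,b})}{1-\lambda u(Y_{i,b})},\qquad\text{where}\quad\frac{(1+\lambda)u}{1+\lambda u^2}=s.\tag{1.2}$$
At $\lambda=0$ this is (1.1). Our results are as follows.

1. Every e-variable, for any testing problem, can be shrunk so that its running product is safe under optional stopping for these streams (Theorem 1).
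2. The statistic (1.2) is safe. Up to an additive constant, it is also optimal in the worst case over the dependence under the alternative (Theorem 2).
3. For $k$ streams we determine the optimal worst-case growth rate, and attain it without knowing the marginals or the sampling proportions (Theorem 3).
4. For two streams we detect every difference between stationary ergodic sources, including differences invisible in the marginals, and we compare the resulting growth with that of an oracle (Theorem 4).

**Relevance.** Data that are monitored continuously are often autocorrelated. Examples are readings from two sensors, logs from two servers, and output from two MCMC samplers in equilibrium. Our tests need no model for the outcomes, the state space or the transitions. They do need the number $\lambda$, and some input of this kind is unavoidable. By Theorem 4, an e-variable valid for every $\lambda<1$ has expected logarithm at most $\log 4$, even against i.i.d. alternatives and whatever the sample size.

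**Related Work.** The construction of TLG has been developed for exponential families (Hao et al., 2023), contingency tables (Wang et al., 2026) and nonparametric i.i.d. streams (Ramdas, 2026). Betting tests also tolerate drift that is common to both streams (Podkopaev and Ramdas, 2023). This does not cover two independent copies of one Markov chain, whose next outcomes have different conditional laws given the past.

For finite-alphabet Markov sources of known order, optimal error exponents go back to Gutman (1989). For general dependent data there are asymptotic fixed-sample tests (Chwialkowski et al., 2014). Without quantitative assumptions, consistent discrimination is impossible (Ryabko, 2010).

The closest technical work is that of León and Perron (2004), extended by Miasojedow (2014) and Fan et al. (2021). They bound moment generating functions by comparison with the repeat-or-redraw chain above. The fixed-sample version of our Theorem 1 can be read off from their operator inequality.

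What Theorem 1 adds is validity at all stopping times, with the same exponent and a sharp constant that does not depend on the chain. General maximal inequalities lose in the exponent (Kevei and Mason, 2011). The classical martingales for Markov additive processes (Ney and Nummelin, 1987) involve an eigenfunction of the unknown kernel, which need not be bounded away from zero.

Three further ideas are borrowed. The least favourable alternatives are exponentially tilted chains, as in Donsker and Varadhan (1975). Lemma 1 uses the fixed-point argument for market equilibria (Debreu, 1959). The switching sources in the proof of Theorem 4 resemble the fixed-share mixtures of Herbster and Warmuth (1998).

**Contents.** Section 1.1 gives the definitions and the one-stream theorem. Section 2 treats two and then $k$ streams, and Section 3 specializes to two proportions. Section 4 allows the sources to differ in any way. The proofs are collected in the appendix.

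### 1.1 Streams with Memory, Safety and Optimality

All spaces are standard Borel, and outcomes lie in $\mathcal Y$. Throughout, $0<\lambda<1$ and $\gamma=1-\lambda$.

**Definition 1.** A sequence $Y_1,Y_2,\ldots$ is a *$\lambda$-stream* if $Y_i=\varphi(X_i)$ for a measurable $\varphi$ and a stationary Markov chain $(X_i)$ whose kernel $K$ and marginal $\mu$ satisfy
$$\operatorname{Var}_\mu(KU)\le\lambda^2\operatorname{Var}_\mu(U)\qquad\text{for all }U\in L^2(\mu).\tag{1.3}$$

Condition (1.3) says that the maximal correlation between $X_1$ and $X_2$ is at most $\lambda$. Reversibility is not required.

**Example 1.** The class contains all i.i.d. sequences. It contains stationary two-state chains and Gaussian AR(1) processes with lag-one correlation in $[-\lambda,\lambda]$. It is closed under memoryless observation noise, since the observation can be appended to the state.

It also contains the *sticky stream* $\mathrm{St}(P)$. This stream starts from $P$, repeats its last outcome with probability $\lambda$, and otherwise redraws from $P$.

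**Safety.** We consider two null hypotheses. Under both, the $k$ streams are independent $\lambda$-streams.

- $\mathcal H_0^{\rm marg}$: the streams have the same one-outcome marginal. Their dynamics may differ.
- $\mathcal H_0^{\rm same}$: the streams have the same law as processes.

Thus $\mathcal H_0^{\rm same}\subset\mathcal H_0^{\rm marg}$.

An *e-variable* is a nonnegative statistic with expectation at most 1 throughout the null. An *e-process* is a sequence of statistics $(S_t)$ such that $S_\tau$ is an e-variable for every bounded stopping time $\tau$. Rejecting as soon as $S_t\ge1/\alpha$ then has type-I error at most $\alpha$.

Define the shrinkage map
$$\sigma(h)=\frac{h}{\gamma+\lambda h},\qquad h\ge0.$$
It is increasing and concave, and
$$\sigma(1)=1,\qquad\sigma\le1/\lambda,\qquad\sigma(ch)\ge c\,\sigma(h)\quad(0\le c\le1).\tag{1.4}$$

**Theorem 1.** *Let $(Y_i)$ be a $\lambda$-stream with marginal $P$, and let $h\ge0$ satisfy $\mathbf E_P[h]\le1$. There is a nonnegative supermartingale $(M_n)$ for the underlying chain, with $M_0=1$, such that*
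$$\gamma\prod_{i=1}^n\sigma\bigl(h(Y_i)\bigr)\le M_n\qquad\text{for all }n.$$

The left side depends on neither $P$ nor the chain. So if $h$ is an e-variable for a set of distributions, the left side is an e-process for all $\lambda$-streams with marginal in that set.

**Proposition 1.** *Theorem 1 is sharp in two respects.*

1. *If $f\ge0$ and $\sup_n\mathbf E_{\mathrm{St}(P)}\prod_{i\le n}f(Y_i)<\infty$, then $f=\sigma(h)$ $P$-almost everywhere, for some $h\ge0$ with $\mathbf E_P[h]\le1$.*
2. *The factor $\gamma$ cannot be replaced by a larger number depending only on $\lambda$.*

The function $h$ must be fixed in advance. To see why, take a sticky fair coin and $0<\upsilon<1$. Bet $1+\upsilon$ on a repetition of the last outcome and $1-\upsilon$ on a change. After shrinkage, this bet has conditional mean
$$1+\frac{\lambda\gamma\upsilon(1-\upsilon)}{1-\lambda^2\upsilon^2}>1.$$
We therefore learn the alternative by mixing over fixed bets, rather than by updating the bet as TLG do.

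**Optimality.** Following Grünwald et al. (2024), we measure a statistic $S$ by its *growth* $\mathbf E[\log S]$ under the alternative. In Sections 2 and 3 we take the worst case over a set of alternatives. In Section 4 we compare with the best growth at each individual alternative. We write $D$ for the Kullback–Leibler divergence and set $0\log0=0$.

## 2 Safe Tests for Streams with Memory

### 2.1 A generic e-process for two streams

Suppose that outcomes arrive in pairs. For a measurable $u:\mathcal Y\to[-1,1]$, put
$$S^{(n)}_u=\gamma^2\prod_{i=1}^n\sigma\bigl(1+u(Y_{i,a})\bigr)\,\sigma\bigl(1-u(Y_{i,b})\bigr).\tag{2.1}$$
Given marginals $Q_a,Q_b$, define $s$ and $\bar Q$ as in the introduction, and set
$$\psi_\lambda(s)=\max_{|u|\le1}\bigl\{(1+s)\log\sigma(1+u)+(1-s)\log\sigma(1-u)\bigr\},$$
$$G_\lambda(Q_a,Q_b)=\mathbf E_{\bar Q}\bigl[\psi_\lambda(s(Y))\bigr].$$
The objective is strictly concave in $u$. Differentiation shows that its maximizer solves the equation in (1.2), so it equals
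$$u^*=\frac{2s}{1+\lambda+\sqrt{(1+\lambda)^2-4\lambda s^2}}.\tag{2.2}$$

**Theorem 2.**

1. *For every $u$, $(S_u^{(n)})_n$ is an e-process for $\mathcal H_0^{\rm marg}$, with stopping allowed after any complete pair.*
2. *Under any stationary streams with marginals $Q_a,Q_b$,*
$$\mathbf E\log S^{(n)}_{u^*}=n\,G_\lambda(Q_a,Q_b)-2\log(1/\gamma).$$
3. *There are independent, stationary, uniformly ergodic Markov chains with these marginals under which, for every $n$, every e-variable $S$ for $\mathcal H_0^{\rm same}$ based on $n$ pairs satisfies*
$$\mathbf E\log S\le n\,G_\lambda(Q_a,Q_b)+4\log(1+\lambda).$$

The competitor in part 3 may know $n$ and the entire alternative. It need only be valid for the smaller null, and only at that one sample size.

To interpret $G_\lambda$, write
$$J=D(Q_a\|\bar Q)+D(Q_b\|\bar Q),\qquad H^2=1-\int\sqrt{q_aq_b}.$$
Here $J$ is the growth per pair of (1.1), and $H^2$ is the squared Hellinger distance.

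**Proposition 2.** *For all $Q_a,Q_b$, we have $J\ge\mathbf E_{\bar Q}[s^2]$ and*
$$\frac{\gamma}{1+\lambda}\,J\le G_\lambda\le\gamma J,\qquad\gamma H^2\le G_\lambda\le\frac{2\gamma}{1+\lambda}\,H^2.$$

So $G_\lambda/\gamma$ moves from $J$ to $H^2$ as $\lambda$ moves from 0 to 1.

The chains in Theorem 2(3) need not satisfy (1.3) with the same $\lambda$. Restricting the alternative to $\lambda$-streams can raise the worst-case rate by at most a factor $1+\lambda$. Indeed, the divergence rates of $\mathrm{St}(Q_a)$ and $\mathrm{St}(Q_b)$ from $\mathrm{St}(\bar Q)$ sum to at most $\gamma J\le(1+\lambda)G_\lambda$. In the problem of Section 3, this restriction does not raise the rate at all.

### 2.2 Extension to $k$ streams with unknown marginals

At each time $t$, one stream is selected and its next outcome is revealed. The selection may depend on past outcomes and on independent randomness. Let $t_g$ be the number of outcomes of stream $g$ seen by time $t$.

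Let $\Delta$ be the probability simplex in $\mathbb R^k$, and let $\Delta^\circ$ be its relative interior. For $p\in\Delta^\circ$ and $r\in\Delta$, set
$$V(p,r)=\max\Bigl\{\sum_g r_g\log\sigma(h_g):\ h_g\ge0,\ \sum_g p_gh_g=1\Bigr\}.\tag{2.3}$$
Denote the maximizer by $h(p,r)$. For marginals $\vec Q=(Q_1,\ldots,Q_k)$ and proportions $w\in\Delta^\circ$, define
$$\bar Q=\sum_g w_gQ_g,\qquad r_g(y)=w_g\frac{dQ_g}{d\bar Q}(y),\qquad R_\lambda(\vec Q,w)=\inf_{p\in\Delta^\circ}\mathbf E_{\bar Q}\bigl[V(p,r(Y))\bigr].$$

To construct the test, fix a countable algebra generating the Borel sets of $\mathcal Y$. Call a function *elementary* if it takes finitely many rational values, each on a set of this algebra. For an elementary $\rho:\mathcal Y\to\Delta$ and a rational $\varepsilon\in(0,1)$, put
$$S_t^{\rho,\varepsilon}=\gamma^k\inf_{p\in\Delta^\circ}\prod_{g=1}^k\prod_{i=1}^{t_g}\sigma\Bigl((1-\varepsilon)\,h_g\bigl(p,\rho(Y_{i,g})\bigr)+\varepsilon\Bigr).\tag{2.4}$$
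Let $S^{\rm marg}$ be any mixture of these countably many processes with strictly positive weights.

**Theorem 3.**

1. *$S^{\rm marg}$ is an e-process for $\mathcal H_0^{\rm marg}$ under every selection rule.*
2. *Suppose that the streams are stationary and ergodic with marginals $\vec Q$, and that $t_g/t\to w_g>0$ almost surely for each $g$. Then*
$$\liminf_{t\to\infty}t^{-1}\log S_t^{\rm marg}\ge R_\lambda(\vec Q,w)\quad\text{almost surely}.$$
*The same bound holds for $t^{-1}\mathbf E\log S_t^{\rm marg}$.*
3. *Fix $\vec Q$, a deterministic order with limiting proportions $w\in\Delta^\circ$, and $\eta>0$. There are independent, stationary, uniformly ergodic Markov chains with marginals $\vec Q$ under which every sequence of e-variables $S_t$ for $\mathcal H_0^{\rm same}$ satisfies*
$$\limsup_{t\to\infty}t^{-1}\mathbf E\log S_t\le R_\lambda(\vec Q,w)+\eta.$$

Thus $R_\lambda$ is exactly the optimal worst-case growth per outcome. For two equally sampled streams it equals $G_\lambda/2$.

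## 3 Safe Tests for Two Proportions

Let the outcomes be binary with success probabilities $\theta_a,\theta_b$, and fix a minimal effect size $\delta\in(0,1)$. Let $\mathcal H_1(\delta)$ consist of all pairs of independent $\lambda$-streams with $\theta_b-\theta_a\ge\delta$. The null and the alternative now obey the same dependence bound.

Let $\upsilon$ be the value of (2.2) at $s=\delta$, and take $u(0)=\upsilon$ and $u(1)=-\upsilon$. Let $N$ be the number of successes in stream $b$ minus the number in stream $a$. Then (2.1) becomes
$$S^{(n)}=\gamma^2\left(\frac{1+\upsilon}{1+\lambda\upsilon}\right)^{n+N}\left(\frac{1-\upsilon}{1-\lambda\upsilon}\right)^{n-N}.$$

**Corollary 1.** *The process $(S^{(n)})$ is an e-process for $\mathcal H_0^{\rm marg}$. For every $n$ and every e-variable $S$ for $\mathcal H_0^{\rm same}$ based on $n$ pairs,*
$$\inf_{\mathcal H_1(\delta)}\mathbf E\log S^{(n)}=n\psi_\lambda(\delta)-2\log(1/\gamma),\qquad\inf_{\mathcal H_1(\delta)}\mathbf E\log S\le n\psi_\lambda(\delta)+4\log(1+\lambda).$$

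Under dependence the $2\times2$ table is no longer a sufficient statistic. Even so, a function of the table is optimal in the worst case, up to an additive constant.

## 4 Unrestricted Composite $\mathcal H_1$

Two sources can have equal marginals and still differ. They can also be much less dependent than $\lambda$ allows. Both cases are handled by applying Theorem 2 to windows of outcomes.

Return to two streams observed in pairs. Choose integers $L,\ell\ge1$ and an offset in $\{0,\ldots,L+\ell-2\}$. After the offset, cut each stream into windows of length $L$, skipping $\ell-1$ outcomes between windows.

Choose an elementary $u:\mathcal Y^L\to(-1,1)$. Evaluate (2.1) on the completed windows, with $\lambda^\ell$ in place of $\lambda$, and multiply by $(1-\|u\|_\infty)^2$. This last factor pays for stopping inside a window. Let $S^{\rm same}$ be a mixture over all these choices with strictly positive weights.

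For process laws $\mathbf Q_a,\mathbf Q_b$, write $\mathbf Q_g^L$ for the law of $L$ consecutive outcomes. Define
$$J_L=J(\mathbf Q_a^L,\mathbf Q_b^L),\qquad\Gamma_\lambda=\sup_{L,\ell\ge1}\frac{G_{\lambda^\ell}(\mathbf Q_a^L,\mathbf Q_b^L)}{L+\ell-1}.$$
The benchmark is the *oracle rate*
$$\Gamma^*_\lambda=\limsup_{n\to\infty}\frac1n\sup_S\mathbf E_{\mathbf Q_a\otimes\mathbf Q_b}[\log S],$$
where $S$ ranges over all e-variables for $\mathcal H_0^{\rm same}$ based on $n$ pairs.

**Theorem 4.** *$S^{\rm same}$ is an e-process for $\mathcal H_0^{\rm same}$. Let the streams be independent, with distinct stationary ergodic laws $\mathbf Q_a,\mathbf Q_b$.*

1. *(All sources.) Almost surely, $\liminf_n n^{-1}\log S_n^{\rm same}\ge\Gamma_\lambda>0$. The same holds for $n^{-1}\mathbf E\log S_n^{\rm same}$.*
2. *(Markov sources.) Let $\lambda\ge1/2$ and $L=\lceil1/\gamma\rceil$. If the outcomes of each stream themselves form a Markov chain satisfying (1.3), then*
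$$0.15\,\gamma J_{L+1}\le\Gamma_\lambda\le\Gamma^*_\lambda\le7.5\,\gamma J_{L+1}.$$
3. *(Weak assumptions.) Let both sources be $\lambda_0$-streams for some $\lambda_0<1$. For $\lambda\ge\lambda_0$, every e-variable $S$ for $\mathcal H_0^{\rm same}$ based on $n$ pairs satisfies*
$$\mathbf E\log S\le\log4+2(n-1)\log\frac2{1+\lambda}.$$
*As $\lambda\uparrow1$, we have $\Gamma_\lambda\sim\Gamma_\lambda^*\sim1-\lambda$.*
4. *(Small effects.) Let $\mathcal Y$ be finite, and let $(K_\theta)$ be a smooth one-parameter family of strictly positive transition matrices. Suppose that $K_0$ satisfies (1.3) and that the Fisher information per transition at $\theta=0$ is $F>0$. For the stationary chains with matrices $K_\theta$ and $K_{-\theta}$, we have $\Gamma_\lambda\sim\Gamma_\lambda^*\sim F\theta^2$ as $\theta\to0$.*

By part 2, the evidence available per relaxation time $1/\gamma$ is, up to constants, the TLG growth for one pair of windows of that length. By part 4, a conservative choice of $\lambda$ costs nothing in growth rate, to first order, when the effect is small.

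## 5 Conclusion

The exact $k$-sample test of TLG has a counterpart for stationary hidden Markov streams with a known bound on the spectral gap. We determined its optimal worst-case growth rate, and for paired streams attained it in closed form. The underlying stopping inequality applies to any e-variable.

Two questions remain open. Outside the two limits in Theorem 4, we know the oracle rate for Markov sources only up to a constant factor. We also do not know whether that constant-factor comparison extends to alternatives that are themselves hidden Markov.

## Appendix: Proofs

All upper bounds on growth use the following consequence of Jensen's inequality:
$$\mathbf E_P[S]\le1\quad\Longrightarrow\quad\mathbf E_Q[\log S]\le D(Q\|P).\tag{A.1}$$

### A.1 Proofs of the Propositions

**Proof of Proposition 1.** *Part 1.* For $0<z\le1$, let
$$C(z)=\mathbf E_P\sum_{l\ge1}\gamma\lambda^{l-1}(zf)^l.$$
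Splitting the sticky stream at its redraw times gives
$$\sum_{n\ge1}z^n\,\mathbf E\prod_{i\le n}f(Y_i)=\gamma^{-1}\sum_{j\ge1}C(z)^j.$$
The left side is finite for $z<1$, so $C(z)<1$ there. Monotone convergence gives $C(1)\le1$. Hence $\lambda f<1$ almost everywhere, and $h=\gamma f/(1-\lambda f)=\sigma^{-1}(f)$ has mean at most 1.

*Part 2.* Take a sticky fair coin, and let $h$ have the values $\varepsilon$ and $2-\varepsilon$, where $0<\varepsilon<1$. Let $\tau$ be the first time that $h(Y_\tau)=\varepsilon$. The process
$$\bigl(\gamma+\lambda h(Y_n)\bigr)\prod_{i\le n}\sigma(h(Y_i))=h(Y_1)\prod_{i=2}^n\frac{h(Y_i)}{\gamma+\lambda h(Y_{i-1})}$$
is the likelihood ratio of a two-state chain with positive transition probabilities. Under that chain $\tau$ is almost surely finite, so the stopped ratio has expectation 1. Therefore
$$\mathbf E\prod_{i\le\tau}\sigma(h(Y_i))=\frac1{\gamma+\lambda\varepsilon}.$$
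Let $\varepsilon\downarrow0$. ∎

**Proof of Proposition 2.** The function $\psi_\lambda$ is even, continuous and zero at 0. For $0<s<1$, put $x=\operatorname{artanh}u^*$ and $y=\operatorname{artanh}(\lambda u^*)$. Equation (1.2) says that $s=\tanh(x+y)$. Moreover,
$$\psi_\lambda'(s)=2(x-y),\qquad\frac{\sinh(x-y)}{\sinh(x+y)}=\frac{1-\lambda}{1+\lambda}=:\kappa.$$
Hence
$$\psi_\lambda'(s)=2\operatorname{arsinh}\frac{\kappa s}{\sqrt{1-s^2}}.$$
The case $\lambda=0$ has $G_0=J$ and $\psi_0'(s)=2\operatorname{artanh}s\ge2s$. This gives $J\ge\mathbf E_{\bar Q}[s^2]$.

Concavity of arsinh on $[0,\infty)$ gives
$$\kappa\psi_0'(s)\le\psi_\lambda'(s)\le\frac{2\kappa s}{\sqrt{1-s^2}}.$$
Since $H^2=\mathbf E_{\bar Q}[1-\sqrt{1-s^2}]$, integration yields $\kappa J\le G_\lambda\le2\kappa H^2$.

The other two bounds follow by inserting
$$\gamma(1-1/h)\le\log\sigma(h)\le\gamma\log h$$
into the definition of $\psi_\lambda$. For the lower one, use
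$$\inf_{|u|<1}\Bigl\{\frac{1+s}{1+u}+\frac{1-s}{1-u}\Bigr\}=1+\sqrt{1-s^2}.\qquad∎$$

### A.2 Proof of Theorem 1

Regard $h$ and $f=\sigma(h)$ as functions of the hidden state, and take expectations under $\mu$. Define the value functions of the finite-horizon stopping problems by
$$v_0=\gamma,\qquad v_{j+1}=\max\{\gamma,\ K(fv_j)\}.$$
Each $v_j$ is bounded, and the sequence is nondecreasing. We claim that
$$m:=\mathbf E[fv_j]\le1\qquad\text{for every }j.\tag{A.2}$$

First assume $\mathbf E[h]<1$, and suppose that $m>1$. Introduce the bounded functions
$$z=\frac{v_j}{\gamma+\lambda h},\qquad U=fv_j=hz.$$
Then $v_j=\lambda U+\gamma z$. By stationarity and (1.3),
$$\mathbf E(KU-\gamma m)^2=\operatorname{Var}(KU)+\lambda^2m^2\le\lambda^2\mathbf E[U^2].$$
Since $v_j\le\max\{\gamma,KU\}$ and $\gamma<\gamma m$, we have $(v_j-\gamma m)_+\le|KU-\gamma m|$. Hence
$$\mathbf E\bigl(\lambda U+\gamma(z-m)\bigr)_+^2\le\lambda^2\mathbf E[U^2].$$
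The function $x\mapsto x_+^2$ is convex, so the integrand on the left is at least $\lambda^2U^2+2\lambda\gamma U(z-m)$. It follows that $\mathbf E[Uz]\le m^2$. Cauchy–Schwarz now gives
$$m^2=(\mathbf E[hz])^2\le\mathbf E[h]\,\mathbf E[hz^2]=\mathbf E[h]\,\mathbf E[Uz]<m^2,$$
a contradiction. If $\mathbf E[h]=1$, apply this argument to $ch$ and let $c\uparrow1$, using monotone convergence. This proves (A.2).

Let $v=\lim_jv_j$, with the convention $0\cdot\infty=0$. Then
$$v\ge\gamma,\qquad K(fv)\le v,\qquad\mathbf E[fv]\le1.$$
So $M_0=1$ and $M_n=v(X_n)\prod_{i\le n}f(X_i)$ define the required supermartingale. ∎

The process $(M_n)$ remains a supermartingale in any larger filtration for which $X$ is Markov with kernel $K$ and $X_1$ is independent of the time-zero information.

### A.3 Two Lemmas

The first lemma removes the unknown common marginal.

**Lemma 1.** *For $p\in\Delta^\circ$, let $h^p:\mathcal Y\to[0,\infty)^k$ be measurable. Suppose that $h^p(y)$ is continuous in $p$ and that $\sum_gp_gh_g^p(y)\le1$ for all $p,y$. Then, under every selection rule,*
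$$S_t=\gamma^k\inf_{p\in\Delta^\circ}\prod_g\prod_{i\le t_g}\sigma\bigl(h^p_g(Y_{i,g})\bigr)$$
*is an e-process for $\mathcal H_0^{\rm marg}$.*

**Proof.** The infimum is measurable by continuity. Fix a null with common marginal $P$. For $0<\eta<1/k$, let
$$\Delta_\eta=\{p\in\Delta:\ p_g\ge\eta\text{ for all }g\}.$$
The map $Z(p)=\mathbf E_P[h^p]$ is continuous on $\Delta_\eta$ by bounded convergence, and $p\cdot Z(p)\le1$.

Apply Brouwer's theorem to the map that sends $p$ to the Euclidean projection of $p+Z(p)$ onto $\Delta_\eta$. A fixed point $p$ satisfies
$$p'\cdot Z(p)\le p\cdot Z(p)\le1\qquad\text{for all }p'\in\Delta_\eta.$$
Taking $p'$ at each vertex of $\Delta_\eta$ gives $cZ_g(p)\le1$ for every $g$, where $c=1-k\eta$.

Theorem 1, applied to $ch_g^p$, supplies a supermartingale $M^g$ for each stream. By (1.4),
$$S_t\le c^{-t}\prod_gM^g_{t_g}.$$
The streams are independent, and at each step one predictably selected factor advances. So the product is a supermartingale when the hidden states are revealed along with the outcomes. For a stopping time $\tau\le T$, we get $\mathbf E[S_\tau]\le c^{-T}$. Let $\eta\downarrow0$. ∎

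The second lemma supplies least favourable alternatives.

**Lemma 2.** *Let $P,Q$ be probability measures with $dQ/dP=c\,h(\gamma+\lambda h)$, where $c>0$ is a constant and $h\ge0$ is bounded. Put $Z=\mathbf E_P[h]$. There is a stationary, uniformly ergodic Markov chain $\mathbf Q$ with marginal $Q$ such that*
$$D\bigl(\mathbf Q^n\|\mathrm{St}(P)^n\bigr)\le n\,\mathbf E_Q\log\sigma(h)-(n-1)c\gamma Z\log Z+\log c+2\,\mathbf E_Q\log(\gamma+\lambda h).$$

**Proof.** At state $y$, redraw from $hP/Z$ with probability $\gamma/(\gamma+\lambda h(y))$, and otherwise stay. Starting from $Q$, the joint measure of the states before and after a redraw is
$$\frac{c\gamma}{Z}\,h(y)h(y')\,P(dy)P(dy').$$
This measure is symmetric, so $Q$ is stationary. Its total mass is $c\gamma Z$. The redraw probability is bounded below, which gives uniform ergodicity.

Record the redraw indicators along with the outcomes, both for this chain and for $\mathrm{St}(P)$. A transition from $y$ to $y'$ then has likelihood ratio $h(y')/(\gamma+\lambda h(y))$, divided by $Z$ if it is a redraw. With $N$ redraws, the full likelihood ratio is
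$$c\,Z^{-N}\bigl(\gamma+\lambda h(Y_1)\bigr)\bigl(\gamma+\lambda h(Y_n)\bigr)\prod_{i\le n}\sigma(h(Y_i)).$$
Take the expected logarithm, using $\mathbf E[N]=(n-1)c\gamma Z$. Discarding the indicators cannot increase the divergence. ∎

### A.4 Proofs of Theorem 2 and Corollary 1

*Part 1.* Write $f_a=\sigma(1+u)$ and $f_b=\sigma(1-u)$. Direct calculation gives
$$\frac{1+\lambda}2(f_a+f_b)-\lambda f_af_b=1.\tag{A.3}$$
For $p\in\Delta^\circ$, put
$$A=\lambda+\gamma p_a,\qquad B=\lambda+\gamma p_b,\qquad x=f_a\sqrt{B/A},\qquad y=f_b\sqrt{A/B}.$$
We have $A,B\in[\lambda,1]$ and $f_a,f_b\le2/(1+\lambda)$. So $\lambda x$ and $\lambda y$ are at most $2\sqrt\lambda/(1+\lambda)<1$. The functions
$$h_a^p=\sigma^{-1}(x)=\frac{\gamma x}{1-\lambda x},\qquad h_b^p=\sigma^{-1}(y)=\frac{\gamma y}{1-\lambda y}$$
are therefore well defined and continuous in $p$.

Clearing denominators shows that $p_ah_a^p+p_bh_b^p\le1$ is equivalent to $Ax+By-\lambda xy\le1$. Now
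$$Ax+By-\lambda xy=\sqrt{AB}\,(f_a+f_b)-\lambda f_af_b.$$
This is at most 1 by (A.3), because $\sqrt{AB}\le(A+B)/2=(1+\lambda)/2$.

Lemma 1 thus applies. After $n$ complete pairs the factors $\sqrt{B/A}$ and $\sqrt{A/B}$ cancel, so the process in the lemma equals $S_u^{(n)}$.

*Part 2.* This follows from $dQ_a/d\bar Q=1+s$, $dQ_b/d\bar Q=1-s$ and the definition of $G_\lambda$.

*Part 3.* Write $u=u^*$. By (1.2),
$$1\pm s=\frac{(1\pm u)(1\pm\lambda u)}{1+\lambda u^2}.$$
Define
$$c=\mathbf E_{\bar Q}\frac1{1+\lambda u^2}\le1,\qquad dP=\frac{d\bar Q}{c\,(1+\lambda u^2)}.$$
With $h_a=1+u$ and $h_b=1-u$, we get $dQ_g/dP=c\,h_g(\gamma+\lambda h_g)$. Moreover,
$$\mathbf E_P[u]=\frac{\mathbf E_{\bar Q}[s]}{c(1+\lambda)}=0.$$
So Lemma 2 applies to each stream with $Z=1$. Since $\gamma+\lambda h_g\le1+\lambda$, the two divergences sum to at most $nG_\lambda+4\log(1+\lambda)$. Two independent copies of $\mathrm{St}(P)$ form an element of $\mathcal H_0^{\rm same}$, so (A.1) finishes the proof. ∎

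**Proof of Corollary 1.** Validity is Theorem 2(1). The expected logarithm of $S^{(n)}$ is an increasing affine function of $\theta_b-\theta_a$. This gives the equality.

For the upper bound, take $\theta_a=(1-\delta)/2$ and $\theta_b=(1+\delta)/2$. Then $s=\pm\delta$ and $G_\lambda=\psi_\lambda(\delta)$. It remains to check that the chains from Theorem 2(3) are $\lambda$-streams.

Their transition matrices are
$$\frac{K(y,y')\,h_g(y')}{\gamma+\lambda h_g(y)},$$
where $K$ is the sticky kernel, which has determinant $\lambda$. Their second eigenvalues equal their determinants, namely
$$\lambda\,\sigma(1+\upsilon)\,\sigma(1-\upsilon)=\lambda\,\frac{1-\upsilon^2}{1-\lambda^2\upsilon^2}\in[0,\lambda].$$
For a two-state chain, this gives (1.3). ∎

### A.5 Proof of Theorem 3

The function $\log\sigma$ is strictly increasing and strictly concave. So the maximizer $h=h(p,r)$ of (2.3) is unique, and it is characterized by
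$$\gamma r_g=m\,p_g\,h_g(\gamma+\lambda h_g)\quad\text{for all }g,\qquad\sum_gp_gh_g=1,\tag{A.4}$$
with a multiplier $m=m(p,r)>0$. The first equations make $\sum_gp_gh_g$ continuous in $(m,p,r)$ and strictly decreasing in $m$. Hence $m$ and $h$ are continuous on $\Delta^\circ\times\Delta$. Also $m=\sum_g\gamma r_g/(\gamma+\lambda h_g)\le1$.

*Part 1.* Lemma 1 applies to each process (2.4), and a mixture of e-processes is an e-process.

*Part 2.* Fix $\varepsilon$, and write
$$\phi_g(p,r)=\log\sigma\bigl((1-\varepsilon)h_g(p,r)+\varepsilon\bigr).$$
By (1.4), $|\phi_g|\le C:=\log(1/(\varepsilon\lambda))$. For all $r,r'\in\Delta$, feasibility and (1.4) give
$$V(p,r)\ge\sum_gr_g\phi_g(p,r')\ge V(p,r')+\log(1-\varepsilon)-C\|r-r'\|_1.$$
The same display with $r$ and $r'$ exchanged bounds $V(p,r')$ from below. Combining the two,
$$\sum_gr_g\phi_g(p,r')\ge V(p,r)+2\log(1-\varepsilon)-2C\|r-r'\|_1.\tag{A.5}$$

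An elementary $\rho$ has finitely many level sets. Their empirical frequencies converge in each stream, by the ergodic theorem. Since $|\phi_g|\le C$, the resulting convergence of the averages is uniform in $p$. Therefore, almost surely and in mean,
$$t^{-1}\log S_t^{\rho,\varepsilon}\longrightarrow\inf_p\mathbf E_{\bar Q}\sum_gr_g(Y)\,\phi_g\bigl(p,\rho(Y)\bigr).$$
By (A.5), the limit is at least
$$R_\lambda(\vec Q,w)+2\log(1-\varepsilon)-2C\,\mathbf E_{\bar Q}\|r(Y)-\rho(Y)\|_1.$$
Elementary functions approximate $r$ in $L^1(\bar Q)$, and $\varepsilon$ can be taken arbitrarily small. The mixture dominates a fixed positive multiple of each component, which proves the claim.

*Part 3.* Choose $p\in\Delta^\circ$ with $\mathbf E_{\bar Q}V(p,r(Y))\le R_\lambda+\eta$. Let $h(y)$ and $m(y)$ solve (A.4) at $(p,r(y))$. Define
$$\bar m=\mathbf E_{\bar Q}[m],\qquad dP=\frac{m}{\bar m}\,d\bar Q,\qquad Z_g=\mathbf E_P[h_g].$$
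Then $h_g\le1/p_g$, and (A.4) gives
$$\frac{dQ_g}{dP}=c_g\,h_g(\gamma+\lambda h_g),\qquad c_g=\frac{\bar m\,p_g}{\gamma w_g}.$$
Apply Lemma 2 to each stream. Per outcome, the divergence of the resulting alternative from $k$ independent copies of $\mathrm{St}(P)$ is asymptotically at most
$$\mathbf E_{\bar Q}V(p,r(Y))-\bar m\sum_gp_gZ_g\log Z_g.$$
Since $\sum_gp_gZ_g=1$, Jensen's inequality shows that the last sum is nonnegative. Now apply (A.1). ∎

### A.6 Proof of Theorem 4

*Validity.* Under the null, the windows of a hidden chain form a stationary Markov chain. To predict a function of the next window, condition on that window's first state and then apply $K^\ell$. This shows that the window chain satisfies (1.3) with $\lambda^\ell$. Under $\mathcal H_0^{\rm same}$, the two streams of observed windows have equal marginals.

Let $\mathcal G_j$ contain both hidden paths up to the end of window $j$, including the skipped states. The window chains retain their joint Markov property in this filtration. So Theorem 2(1) holds for its stopping times, by the remark after the proof of Theorem 1.

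Let $\tau$ be a bounded stopping time for the pairs, and let $j(\tau)$ be the number of windows completed by time $\tau$. Then $j(\tau)+1$ is a bounded $(\mathcal G_j)$-stopping time. By (1.4),
$$(1-\|u\|_\infty)^2S_u^{(j(\tau))}\le S_u^{(j(\tau)+1)}.$$
The right side has expectation at most 1. Hence every component of the mixture is an e-process.

*Part 1.* Fix $L,\ell$, and put $T=L+\ell-1$. Let $\Phi(u)$ be the expected log-factor for one pair of windows.

Replacing $u^*$ by $(1-\varepsilon)u^*$ lowers $\Phi$ by at most $2\log(1/(1-\varepsilon))$. The log-factors are Lipschitz in $u$ on $[-1+\varepsilon,1-\varepsilon]$. So elementary functions bring $\Phi(u)$ arbitrarily close to $G_{\lambda^\ell}(\mathbf Q_a^L,\mathbf Q_b^L)$.

By stationarity, each corresponding component has expected growth rate $\Phi(u)/T$. By Birkhoff's theorem, the almost sure rate exists for each offset. By ergodicity of the two streams, these $T$ rates average to $\Phi(u)/T$. At least one offset therefore attains that rate, and so does the mixture.

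Distinct process laws have $J_L>0$ for some $L$, so Proposition 2 gives $\Gamma_\lambda>0$. The bound in expectation also shows that $\Gamma_\lambda\le\Gamma_\lambda^*$.

*Part 2, lower bound.* Use windows of length $L+1$ and take $\ell=L$. We have $\lambda^L\le e^{-1}$ and $L\le3/(2\gamma)$. Proposition 2 gives
$$\Gamma_\lambda\ge\frac{1-e^{-1}}{1+e^{-1}}\cdot\frac{J_{L+1}}{2L}\ge0.15\,\gamma J_{L+1}.$$

*Part 2, upper bound.* We build one $\lambda$-stream that imitates both sources. Let $K_g$ and $Q_g$ be the kernel and marginal of source $g$. The hidden state is $(y,g)$, with law $\mu(dy,g)=Q_g(dy)/2$, and only $y$ is observed. Consider three kernels that preserve $\mu$:

- $K$ keeps the label $g$ and moves $y$ according to $K_g$.
- $R$ keeps $y$ and redraws $g$ from its conditional law given $y$.
- $\Pi$ redraws the whole state from $\mu$.

Put
$$\chi=\mathbf E_{\bar Q}[s^2],\qquad A=\lambda^2I+(1-\lambda^2)R,\qquad\beta=\sqrt{1+(\lambda^{-2}-\lambda^2)\chi}.$$
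Our null chain has kernel $\beta^{-1}AK+(1-\beta^{-1})\Pi$.

We first verify (1.3). Let $e(y,g)$ equal $1$ for $g=a$ and $-1$ for $g=b$. The mean-zero functions split orthogonally into the span of $e$ and the functions with mean zero under each label. The operator $K$ fixes $e$. It preserves the second subspace and has norm at most $\lambda$ there. Also, $R$ is an orthogonal projection with $\|Re\|^2=\chi$.

For a mean-zero $U$, write $x_1=\|RU\|$ and $x_2=\|U-RU\|$. Then
$$\begin{aligned}\|K^*AU\|^2&\le\lambda^2\|AU\|^2+(1-\lambda^2)\langle e,AU\rangle^2\\&\le\lambda^2(x_1^2+\lambda^4x_2^2)+(1-\lambda^2)\bigl(\sqrt\chi\,x_1+\lambda^2x_2\bigr)^2\\&\le\lambda^2(x_1^2+\lambda^4x_2^2)+(1-\lambda^4)\bigl(\chi x_1^2+\lambda^2x_2^2\bigr)\\&\le\lambda^2\beta^2\|U\|^2.\end{aligned}$$
The third line uses Cauchy–Schwarz. Since $K^*A$ is the adjoint of $AK$, the null kernel satisfies (1.3).

Next we bound the divergence from this null. Let $\mathbf P'$ be the observed law under the kernel $AK$. The null law of $n$ outcomes dominates $\beta^{-(n-1)}\mathbf P'^{\,n}$. By (A.1),
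$$\Gamma_\lambda^*\le\log\beta^2+\limsup_n\frac1n\sum_gD(\mathbf Q_g^n\|\mathbf P'^{\,n}).\tag{A.6}$$

By convexity of $D$, we may condition on the times at which $R$ is applied and then average over them. These times occur independently with probability $1-\lambda^2$, and time 1 can be counted as one of them.

Suppose the last such time up to $i$ is $i-j$. Then $\mathbf P'$ predicts $Y_{i+1}$ by the conditional law of $(\mathbf Q_a+\mathbf Q_b)/2$ given $Y_{i-j},\ldots,Y_i$. By the chain rule and the Markov property, this step contributes
$$I_j=J_{j+2}-J_{j+1}$$
to the sum of the two divergences.

The mixture's conditional law minimizes this summed expected divergence among all predictors that use the same outcomes. A predictor may ignore its oldest outcome, so $I_j$ is nonincreasing in $j$. For $i>L$, the expected contribution of step $i$ is therefore at most
$$(1-\lambda^2)\sum_{j<L}I_j+I_L\le\Bigl(2\gamma+\frac1L\Bigr)(J_{L+1}-J_1)\le3\gamma\,(J_{L+1}-J_1).$$
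Finally, $\chi\le J_1$ by Proposition 2, and $\lambda^{-2}-\lambda^2\le7.5\gamma$ for $\lambda\ge1/2$. So (A.6) gives
$$\Gamma_\lambda^*\le7.5\gamma J_1+3\gamma(J_{L+1}-J_1)\le7.5\,\gamma J_{L+1}.$$

*Part 3.* Take the disjoint union of the two hidden state spaces, with the equal mixture of their stationary laws. With probability $(1+\lambda)/2$, follow the current chain. Otherwise, jump to a stationary draw from the other chain.

The label function has eigenvalue $\lambda$. On functions with mean zero under each label, the kernel has norm at most $\lambda_0\le\lambda$. So the observed process is a $\lambda$-stream. Its law for $n$ outcomes dominates
$$\frac12\Bigl(\frac{1+\lambda}2\Bigr)^{n-1}\mathbf Q_g^n\qquad(g=a,b).$$
With (A.1), this gives the stated inequality. In particular, $\limsup_{\lambda\uparrow1}\Gamma_\lambda^*/\gamma\le1$.

For fixed $L$ and $\ell$, Proposition 2 gives
$$\liminf_{\lambda\uparrow1}\frac{\Gamma_\lambda}\gamma\ge\frac{\ell}{L+\ell-1}\,H^2(\mathbf Q_a^L,\mathbf Q_b^L).$$
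Distinct ergodic laws are mutually singular, so the Hellinger term tends to 1 as $L\to\infty$. Let first $\ell\to\infty$ and then $L\to\infty$.

*Part 4.* Two independent stationary chains with matrix $K_0$ belong to the null. Each source has divergence rate $F\theta^2/2+o(\theta^2)$ from that chain. By (A.1), $\Gamma_\lambda^*\le F\theta^2+o(\theta^2)$.

For windows of fixed length $L$, the contrast $s$ equals $\theta$ times the score of the window, plus $o(\theta)$. That score has variance at least $(L-1)F$. Proposition 2 therefore yields
$$\liminf_{\theta\to0}\frac{\Gamma_\lambda}{\theta^2}\ge\frac{1-\lambda^\ell}{1+\lambda^\ell}\cdot\frac{(L-1)F}{L+\ell-1}.$$
Let first $L\to\infty$ and then $\ell\to\infty$. ∎
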